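# A short convergence proof of the relaxation modulus-based matrix splitting iteration method for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Zheng, Li and Vong for the relaxation modulus-based matrix splitting iteration method. The theorem concerns $H_+$-matrices and $H$-splittings, under row-wise conditions on the diagonal parameter matrices and on the relaxation parameter. The proof uses only the triangle inequality and the contraction mapping theorem. It also shows that the lower bounds imposed on the relaxation parameter can be replaced by zero.

## 1 Introduction

For given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ satisfying
$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0 .$$
Quadratic programs and discretized free boundary problems are typical sources; see [2].

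Building on the modulus method of van Bokhoven [11], Bai [1] introduced modulus-based matrix splitting iterations, and Li [7] gave a version with two diagonal parameter matrices. Zheng, Li and Vong [12] added a relaxation step with parameter $\theta$. Their main result [12, Theorem 3.13] gives an explicit convergence interval for $\theta$ when $A$ is an $H_+$-matrix, the splitting is an $H$-splitting, and the parameter matrices satisfy row-wise bounds. Later developments are surveyed in [5].

The original proof is the only proof of that theorem known to us. It majorizes the error by a nonnegative matrix depending on $\theta$, using the inequality $|H^{-1}|\le\langle H\rangle^{-1}$ for $H$-matrices. It then bounds the spectral radius of this matrix by diagonal scaling and an estimate of Hu [4], in four cases. The same tools are used for a two-sweep variant in [6].

In this paper we estimate the unrelaxed step instead. One inequality shows that it is a contraction with an explicit constant $\kappa$, and the upper bound on $\theta$ in [12] turns out to be exactly $2/(1+\kappa)$. The contributions are:

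- a proof of the whole theorem that needs no estimate of an inverse matrix, no spectral radius and no prior solvability result for the LCP;
- the replacement of its lower bounds on $\theta$ by zero, with the other assumptions unchanged.

The ingredients are classical. Row-sum estimates in a maximum norm are the standard tool for diagonally dominant systems, as in [4]. Ranges of the form $0<\theta<2/(1+\kappa)$ are familiar from relaxed multisplitting methods [3, 8]. Contraction in a weighted maximum norm is used for projected SOR in [10], where it is derived from an $M$-matrix inverse and a spectral radius condition. What we add is the reduction of the theorem of [12] to these ingredients.

We use the following notation. Inequalities and absolute values are entrywise, and $e=(1,\dots,1)^T$. For a square matrix $X$, write $X=D_X-B_X$, where $D_X$ is the diagonal part, and let $\langle X\rangle=|D_X|-|B_X|$. An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We call $X$ an $H$-matrix if $\langle X\rangle$ is an $M$-matrix, and an $H_+$-matrix if its diagonal is also positive. A splitting $X=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix.

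Section 2 recalls the method, and Section 3 proves the theorem. Section 4 treats a varying parameter, Section 5 gives two examples, and Section 6 concludes.

## 2 The relaxation modulus-based matrix splitting iteration method

Throughout, $\Omega_1$ and $\Omega_2=\operatorname{diag}(\omega_1,\dots,\omega_n)$ are positive diagonal matrices, and
$$C=A\Omega_1=M-N .$$
The matrices $M$ and $N$ are written $M_{\Omega_1}$ and $N_{\Omega_1}$ in [12].

**Method 2.1** [12] *Fix $\theta\ne0$ and $x^{(0)}\in\mathbf R^n$. Define the map $T$ by*
$$(\Omega_2+M)\,T(x)=Nx+(\Omega_2-C)|x|-q, \tag{1}$$
*and for $k=1,2,\dots$ put*
$$x^{(k)}=(1-\theta)x^{(k-1)}+\theta\,T(x^{(k-1)}),\qquad z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)}).$$

The link with the LCP is the usual modulus transformation [1, 11], whose proof we include.

**Lemma 2.2** *If $\Omega_2+M$ is nonsingular, then $x\mapsto\Omega_1(|x|+x)$ is a bijection from the fixed points of $T$ onto the solutions of* LCP$(q,A)$.

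*Proof* The formulas $z=\Omega_1(|x|+x)$ and $r=\Omega_2(|x|-x)$ map $\mathbf R^n$ bijectively onto the pairs $z,r\ge0$ with $z^Tr=0$. The inverse is $x=\frac12(\Omega_1^{-1}z-\Omega_2^{-1}r)$. By (1), $T(x)=x$ is equivalent to $\Omega_2(|x|-x)=C(|x|+x)+q$, that is, to $r=Az+q$. □

## 3 Convergence analysis

For a vector $d>0$, let $\|x\|=\max_i|x_i|/d_i$, so that $|x|\le\|x\|\,d$. Set
$$s=(\Omega_2+D_M)d,\qquad t=(|B_M|+|N|+|\Omega_2-C|)d. \tag{2}$$

**Lemma 3.3** *Suppose that $t<s$, and let $\kappa=\max_i t_i/s_i\in[0,1)$. Then $\Omega_2+M$ is nonsingular, $T$ has a unique fixed point $x^*$, and for $\theta>0$ Method 2.1 satisfies*
$$\|x^{(k)}-x^*\|\le(|1-\theta|+\theta\kappa)\,\|x^{(k-1)}-x^*\|. \tag{3}$$
*If $0<\theta<2/(1+\kappa)$, then $z^{(k)}$ converges to the unique solution of* LCP$(q,A)$ *for every $x^{(0)}$.*

*Proof* Let $u,v,h$ be vectors with $(\Omega_2+M)v=Nu+(\Omega_2-C)h$ and $|h|\le|u|$. The diagonal of $\Omega_2+D_M$ is positive, since $s>t\ge0$. Moving $B_Mv$ to the right-hand side therefore gives
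$$(\Omega_2+D_M)|v|\le|B_M||v|+(|N|+|\Omega_2-C|)|u|\le\max\{\|u\|,\|v\|\}\,t. \tag{4}$$
Dividing row $i$ by $s_i$, we get $\|v\|\le\kappa\max\{\|u\|,\|v\|\}$. As $\kappa<1$, this forces $\|v\|\le\kappa\|u\|$.

The choice $u=h=0$ shows that $\Omega_2+M$ is nonsingular. The choice $u=x-y$, $h=|x|-|y|$ shows that $\|T(x)-T(y)\|\le\kappa\|x-y\|$. By the contraction mapping theorem, $T$ has a unique fixed point $x^*$. Now (3) follows from
$$x^{(k)}-x^*=(1-\theta)(x^{(k-1)}-x^*)+\theta\,\big(T(x^{(k-1)})-T(x^*)\big).$$
The factor in (3) equals $\max\{1-\theta(1-\kappa),\,\theta(1+\kappa)-1\}$, which is less than $1$ for $0<\theta<2/(1+\kappa)$. Then $x^{(k)}\to x^*$, and Lemma 2.2 gives the last assertion. □

For an $H$-splitting, put $K=\langle M\rangle-|N|$. The theorem of [12] is stated in terms of a positive diagonal matrix $D$ for which $KD$ is strictly diagonally dominant by rows. An $M$-matrix has a positive diagonal, so with $d=De$ this means $Kd>0$. One such vector is $d=K^{-1}e$, and any such vector may be used below.

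**Theorem 3.4** *Let $A$ be an $H_+$-matrix, let $C=A\Omega_1=M-N$ be an $H$-splitting, and let $d>0$ satisfy $Kd>0$. Assume that for each $i=1,\dots,n$, either*
$$\begin{cases}\omega_i\ge c_{ii},\\[1mm] \dfrac{2(|B_M|d)_i}{[(\langle C\rangle+|M|-|N|)d]_i}<\theta<\dfrac{2[(\Omega_2+|D_M|)d]_i}{[(2\Omega_2+|M|+|N|-\langle C\rangle)d]_i},\end{cases} \tag{5}$$
*or*
$$\begin{cases}\frac12[(|C|-K)d]_i<\omega_id_i<c_{ii}d_i,\\[1mm] \dfrac{2(|B_M|d)_i}{[(2\Omega_2-|C|+|M|-|N|)d]_i}<\theta<\dfrac{2[(\Omega_2+|D_M|)d]_i}{[(|C|+|M|+|N|)d]_i}.\end{cases} \tag{6}$$
*Then for every $x^{(0)}\in\mathbf R^n$, the sequence $z^{(k)}$ of Method 2.1 converges to the unique solution of* LCP$(q,A)$. *This remains true if the lower bounds on $\theta$ in (5) and (6) are replaced by $0$.*

Conditions (5) and (6) are (19)–(24) of [12]. Thus, without its last sentence, this is [12, Theorem 3.13]. Different rows may satisfy different alternatives.

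*Proof* We check the hypotheses of Lemma 3.3. From $Kd>0$ we have $|m_{ii}|>|n_{ii}|$. Since $m_{ii}-n_{ii}=c_{ii}>0$, it follows that $D_M=|D_M|$. The triangle inequality gives $\langle C\rangle\ge K$.

Under the first line of (5), row $i$ of $|\Omega_2-C|$ is row $i$ of $\Omega_2-\langle C\rangle$. Hence
$$s_i-t_i=[(K+\langle C\rangle)d]_i\ge2(Kd)_i>0,\qquad s_i+t_i=[(2\Omega_2+|M|+|N|-\langle C\rangle)d]_i .$$
Under the first line of (6), it is row $i$ of $|C|-\Omega_2$. Hence
$$s_i-t_i=[(2\Omega_2+K-|C|)d]_i>0,\qquad s_i+t_i=[(|C|+|M|+|N|)d]_i .$$
Thus $t<s$. Put $b=|B_M|d\ge0$. Since $|M|-|N|=K+2|B_M|$, the condition on $\theta$ reads, in both cases,
$$\frac{2b_i}{s_i-t_i+2b_i}<\theta<\frac{2s_i}{s_i+t_i}. \tag{7}$$
The lower bounds are nonnegative, and the least of the upper bounds is $2/(1+\kappa)$. So both versions of the hypothesis give $0<\theta<2/(1+\kappa)$, and Lemma 3.3 applies. □

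*Remark 3.5* The lower bounds in [12] arise because the term $(1-\theta)(x^{(k-1)}-x^*)$ is multiplied by $(\Omega_2+M)^{-1}(\Omega_2+M)$, and the two factors are then estimated separately in absolute value. This loses their cancellation. In (3) the term is estimated as it stands.

## 4 Varying parameters

Theorem 3.4, like Method 2.4 and Theorem 3.13 of [12], concerns a fixed $\theta$. The strategies in [12, Section 4] use a value $\theta_k$ at step $k$. Since the norm in (3) does not depend on $\theta$, we also obtain a condition of the type customary for Mann's averaged iteration [9].

**Corollary 4.6** *Keep the assumptions of Theorem 3.4 other than those on $\theta$, and let $\bar\theta=2/(1+\kappa)$, with $\kappa$ as in Lemma 3.3. If $0<\theta_k\le\bar\theta$ for all $k$ and*
$$\sum_{k\ge1}\min\{\theta_k,\bar\theta-\theta_k\}=\infty, \tag{8}$$
*then $z^{(k)}$ converges to the unique solution of* LCP$(q,A)$ *for every $x^{(0)}$.*

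*Proof* The proof of $t<s$ did not involve $\theta$, so (3) holds at each step. The factor at step $k$ is
$$1-\min\{(1-\kappa)\theta_k,\,(1+\kappa)(\bar\theta-\theta_k)\}\le\exp\big(-(1-\kappa)\min\{\theta_k,\bar\theta-\theta_k\}\big).$$
By (8), the product of these factors tends to $0$. □

## 5 Examples

The first example compares the two ranges for $\theta$ on a test problem of [12].

*Example 5.7* [12, Example 5.20] Let $n=p^2$ with $p\ge3$, and let $A=\operatorname{tridiag}(-I,S,-I)$, where $S=\operatorname{tridiag}(-1,8,-1)\in\mathbf R^{p\times p}$. Take $\Omega_1=I$, $\Omega_2=16I$ and $d=e$, and let $-L$ be the strictly lower triangular part of $A$. The rows with four nonzero off-diagonal entries are the most restrictive in (7), and they give the following values.

| Splitting | $M$ | $(s_i,t_i,b_i)$ | $\kappa$ | Range (7) | Range $(0,\bar\theta)$ |
|---|---|---|---|---|---|
| Jacobi | $8I$ | $(24,16,0)$ | $2/3$ | $(0,6/5)$ | $(0,6/5)$ |
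| Gauss–Seidel | $8I-L$ | $(24,16,2)$ | $2/3$ | $(1/3,6/5)$ | $(0,6/5)$ |
| SOR, parameter $1.2$ | $\frac{20}3I-L$ | $(68/3,52/3,2)$ | $13/17$ | $(3/7,17/15)$ | $(0,17/15)$ |

The ranges (7) agree with those reported in [12].

The second example shows that the range $(0,\bar\theta)$ cannot be enlarged in general.

*Example 5.8* Let $n=1$, $A=\Omega_1=\Omega_2=d=1$, $q=-1$, $M=3/4$ and $N=-1/4$. Then $T(x)=(4-x)/7$, $\kappa=1/7$ and $\bar\theta=7/4$, and the solution is $z^*=1$. We have
$$x^{(k)}-\tfrac12=\big(1-\tfrac87\theta\big)\big(x^{(k-1)}-\tfrac12\big),$$
and $z^{(k)}\to1$ if and only if $x^{(k)}\to\frac12$. For $x^{(0)}\neq\frac12$, the method therefore converges to $z^*$ exactly when $0<\theta<\bar\theta$.

The varying parameters $\theta_k=\frac78\,2^{-k}$ all lie in this interval. For $x^{(0)}\ne\frac12$ they do not give convergence to $z^*$, because $\prod_{k\ge1}(1-2^{-k})>0$. So condition (8) cannot simply be omitted.

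## 6 Conclusions

Under the assumptions of [12, Theorem 3.13], inequality (4) shows that the method is well defined and that its unrelaxed step is a contraction. Unique solvability of the LCP and convergence for $0<\theta<2/(1+\kappa)$ follow at once. This range contains the original one and is exact in Example 5.8, although particular problems may admit larger values of $\theta$.
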